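# When full prediction windows are unnecessary: the load–memory trade-off of exact delay compensation in chains and layered networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outflow predictor of Fang, Diagne and Zhu removes communication delays from a discrete-time distributed observer after finitely many steps, using packets that grow linearly with the depth of the network. We determine how far this cost can be reduced when the observer gains are invertible. On an acyclic graph with $L$ layers, delays at most $\tau$, and edges between agents that span at most $s$ layers, we achieve exact compensation with $O(\log L)$ vectors per packet and $O(s\tau\log L)$ vectors of memory per agent. For a chain of $N$ agents with delay $\tau\ge2$, we prove an entropy inequality between the mean packet size and the mean memory. It holds for all differentiable protocols, including nonlinear and time-varying ones, that do not collapse the observer state, and a linear protocol attains it asymptotically up to one stored vector per transmitted vector. Within this class, and for fixed $\tau$, the least mean number of vectors stored or in transit per agent lies between $(\tau-1-o(1))\log_2N$ and $(\tau+o(1))\log_2N$. Without auxiliary memory, linear growth in $N$ is unavoidable.

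*Key words:* Multi-agent systems; communication delays; predictor design; fundamental limits.

## 1 Introduction

### 1.1 On the cost of exact compensation

**From input delays to communication delays.** Predictor feedback cancels a known input delay by acting on a future state of the plant [2,3]. In a distributed observer [4], the delayed signal is the state of a neighbor, whose future depends on agents further upstream. The designs in [5,6] synchronize the agents asymptotically despite such delays. Fang, Diagne and Zhu [1] obtained a stronger property on acyclic graphs: after a finite transient, the observers obey the delay-free recursion itself.

**Growth with the depth.** In [1], every packet contains a window of consecutive predictions, which lengthens at each step upstream. With depth $L$ and delay $\tau$, it has order $\tau L$ entries. A shift-register variant in [1] shortens the packets after the transient, but the window must then be stored. This suggests that each agent must either receive or remember an amount of data proportional to the depth. We show that a logarithmic amount of each suffices in layered networks.

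### 1.2 Communication and memory in related problems

**Constructions.** Redundant computation is an established way to hide link latency in parallel machines, where some slowdown is allowed [7]. An observer must instead keep pace with its plant. Our windows adapt the binary and binomial decompositions of Bentley and Saxe [8], which were devised for dynamic data structures. Spreading their cost evenly, as in Theorem 1, parallels the worst-case versions in [9].

**Lower bounds.** Those decompositions are optimal up to lower-order terms among schemes that group intact items [10]. Buffer space and bandwidth obey a related trade-off for packet forwarding on a path [11], and storing and forwarding one file along a line is a Steiner problem in a space–time grid [12]. These results do not cover predictors, which can combine many signals in one register. Our bound allows such mixing. It borrows the use of Jacobian ranks from Abelson [13], and the accumulation of information over many scales from Pătraşcu and Demaine [14].

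### 1.3 Contributions

The results assume invertible gains (Assumption 1). They concern *faithful* protocols, which reach exactness without collapsing the observer state (Definition 2). The predictor of [1] is faithful.

- **Prediction windows with gaps.** We replace the full window by a sparse set of prediction times. When edges between agents span a bounded number of layers, every packet and every memory is logarithmic in the depth, including during the transient (Theorem 1). Each agent uses only its own gains.

- **A lower bound for all faithful differentiable protocols.** On a chain with uniform delay, load and memory satisfy an explicit entropy inequality, even if all agents know the whole model (Theorem 3). We know of no earlier lower bound for this problem.

- **Optimal rates on chains.** Binomial windows (Theorem 2) and the lower bound determine the leading constant of the total storage within a factor $\tau/(\tau-1)$. With $b$ vectors per packet and shared gains, the optimal mean memory has order $\tau(N/\tau)^{1/(b+1)}$ (Corollary 1).

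Section 2 formulates the problem and Section 3 introduces the sparse predictor. Section 4 proves its exactness and bounds its overhead. Section 5 contains the lower bound, Section 6 a numerical comparison, and Section 7 the remaining questions.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, and $[a,b]$ for the set of integers from $a$ to $b$. For $x,y>0$, let

$$
\Phi(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y=\min_{0<\theta<1}\Big\{x\ln\frac1\theta+y\ln\frac1{1-\theta}\Big\}.
$$

This function is symmetric, increasing and homogeneous of degree one. We use the standard estimates

$$
\Phi(x,y)\le x\ln\frac{e(x+y)}{x},\qquad \binom{b+r}{b}\ge\frac{e^{\Phi(b,r)}}{b+r+1}. \tag{1}
$$

**Graphs and delays.** The graph is directed and acyclic. Node $0$ is the exosystem, nodes $1,\dots,N$ are the agents, and $\mathcal N_i$ is the set of in-neighbors of $i$. The edge $(j,i)$ has a known delay $\tau_{j,i}\in[1,\tau]$. Throughout, $\tau\ge2$ and $\delta=\tau-1$. The *chain* has the edges $(i-1,i)$, $i\in[1,N]$, all with delay $\tau$.

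## 2 Problem statement and motivation

### 2.1 Observer dynamics and protocols

The exosystem is $\xi_0(k+1)=S\xi_0(k)$, with $\xi_0(k)\in\mathbb R^q$. The delay-free distributed observer is

$$
\xi_i(k+1)=\hat S_i\xi_i(k)+\sum_{j\in\mathcal N_i}G_{i,j}\xi_j(k),\qquad i\in[1,N]. \tag{2}
$$

We write $\xi=(\xi_1,\dots,\xi_N)\in\mathbb R^{Nq}$. The standard gains are $G_{i,j}=\beta a_{i,j}S$ and $\hat S_i=S-\sum_jG_{i,j}$, with edge weights $a_{i,j}>0$ and coupling gain $\beta$. Our theorems need only the following.

**Assumption 1.** The matrices $\hat S_i$ and $G_{i,j}$, $j\in\mathcal N_i$, are invertible.

For the standard gains, this means that $S$ is invertible, $\beta\neq0$, and $\beta\sum_ja_{i,j}\ne1$ for every $i$.

**Definition 1 (Protocol).** Agent $i$ holds $\xi_i(k)$ and an auxiliary real vector $z_i(k)$, and sends a real vector $\mu_{i,i'}(k)$ on each outgoing edge. These evolve by

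$$
\big(\xi_i(k+1),\,z_i(k+1),\,\{\mu_{i,i'}(k)\}_{i'}\big)
=f_{i,k}\big(\xi_i(k),\,z_i(k),\,\{\mu_{j,i}(k-\tau_{j,i})\}_{j\in\mathcal N_i}\big), \tag{3}
$$

where the $f_{i,k}$ are arbitrary differentiable maps. The vector $z_i(0)$ is a differentiable function of $\xi_i(0)$. The packets of the exosystem are functions of $k$ and $\xi_0(0)$, and all packets vanish for $k<0$.

The *load* of an edge is $b_{j,i}=\dim\mu_{j,i}/q$. The *memory* of an agent is $m_i=\dim z_i/q$, which counts neither the clock nor the coefficients of $f_{i,k}$. A protocol is *local* if agent $i$ uses no gains other than its own $\hat S_i$ and $G_{i,j}$.

Some regularity of $f_{i,k}$ is needed, since otherwise one real number could encode many. On the chain, we put

$$
B=\frac1N\sum_{i=1}^Nb_{i-1,i},\qquad M=\frac1N\sum_{i=1}^Nm_i .
$$

The *total storage* $M+\tau B$ is the mean number of auxiliary $q$-vectors per agent, stored or in transit.

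**Definition 2 (Faithful compensation).** A protocol is *exact from time $T$* if (2) holds for all $k\ge T$ and all initial conditions. It is *faithful* if, for some such $T$, the Jacobian $\partial\xi(T)/\partial\xi(0)$ is nonsingular at one or more initial conditions.

### 2.2 Motivation for faithful compensation

Exactness alone can be achieved by discarding the observer. On the chain, the rule $\xi_i(k+1)=S^{\tau+1}\xi_{i-1}(k-\tau)$ makes every $\xi_i$ equal to $\xi_0$ in finite time. With the standard gains, (2) then holds, but only because the disagreement on which it acts is zero. Faithfulness asks that the network reproduce the dynamics (2) on a full-dimensional family of trajectories.

The predictor of [1] is a local protocol with no auxiliary memory. It is exact from a finite time $T$ [1, Lemma 1 and the proof of Lemma 2]. Its Jacobian is block triangular with diagonal blocks $(\hat S_i)^T$, the $T$-th powers of the $\hat S_i$, so it is faithful under Assumption 1. On the chain it has

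$$
M=0,\qquad B=1+\delta(N-1)/2. \tag{4}
$$

## 3 Sparse predictor design

### 3.1 A six-agent example

Suppose that agent $i$ stores $\xi_i(k+h)$ for all $h$ in a set $K_i$. If $h+1$ also belongs to $K_i$, the entry at $h$ is updated by a shift. Only the last entry of each run of consecutive integers needs information from the neighbors. Thus the size of $K_i$ determines the memory, while its number of runs determines the load.

For a chain with $N=6$ and $\tau=2$, take

$$
K_6=\{0\},\quad K_5=\{0,1\},\quad K_4=\{0,1,2\},\quad K_3=\{0,3\},\quad K_2=\{0,1,4\},\quad K_1=[0,5].
$$

Agent 3 runs two copies of its observer, one in the present and one three steps ahead. It discards the intermediate values and recomputes each one when it falls due. Repeating this saving at every scale gives the logarithmic bounds below.

### 3.2 General design

For a finite set $K\subset\mathbb N$, let $\partial K=\{h\in K:h+1\notin K\}$.

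**Definition 3 (Admissible windows).** Finite sets $K_1,\dots,K_N\subset\mathbb N$ containing $0$ are *admissible* if

$$
\partial K_i+\tau_{j,i}-1\subset K_j\quad\text{for every edge }(j,i)\text{ with }j\ge1. \tag{5}
$$

Fix admissible windows and an integer $T\ge\tau+\max_i\max K_i$. Agent $i$ keeps registers $\Xi_{i,h}\in\mathbb R^q$, $h\in K_i$, where $\Xi_{i,0}=\xi_i$. They start at $\Xi_{i,h}(0)=\hat S_i^h\xi_i(0)$ and obey

$$
\Xi_{i,h}(k+1)=
\begin{cases}
\Xi_{i,h+1}(k), & h\notin\partial K_i,\\[2pt]
\hat S_i\Xi_{i,h}(k)+\mathbf 1_{\{k+h\ge T\}}\displaystyle\sum_{j\in\mathcal N_i}G_{i,j}\,\mu_{j,i,h}(k-\tau_{j,i}), & h\in\partial K_i.
\end{cases} \tag{6}
$$

The packet on $(j,i)$ has one entry for each $h\in\partial K_i$:

$$
\mu_{j,i,h}(k)=\Xi_{j,h+\tau_{j,i}-1}(k+1)\quad(j\ge1),\qquad
\mu_{0,i,h}(k)=S^{h+\tau_{0,i}}\xi_0(k). \tag{7}
$$

The register in (7) exists by (5), and agent $j$ computes its new value during step $k$. Hence (6)–(7) is a local linear protocol of the form (3).

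## 4 Exact compensation and its overhead

### 4.1 Exactness of the sparse predictor

**Lemma 1.** *Under Assumption 1, the protocol (6)–(7) is faithful and exact from time $T$, with $b_{j,i}=|\partial K_i|$ and $m_i=|K_i|-1$.*

**Proof.** Let $\zeta_0=\xi_0$. For $i\ge1$, let $\zeta_i(k)=\hat S_i^k\xi_i(0)$ for $k\le T$, and continue $\zeta$ by (2) from time $T$ on. We show by induction on $k$ that

$$
\Xi_{i,h}(k)=\zeta_i(k+h)\qquad\text{for all }i\text{ and }h\in K_i .
$$

This holds at $k=0$ because $h\le T$. Suppose it holds up to time $k$. The step is immediate if $h\notin\partial K_i$ or $k+h<T$. Otherwise $k\ge T-h\ge\tau$, so the packets in (6) were sent at nonnegative times. Since $k-\tau_{j,i}+1\le k$, the hypothesis and (7) give $\mu_{j,i,h}(k-\tau_{j,i})=\zeta_j(k+h)$. Then (6) is the recursion (2) for $\zeta_i$ at time $k+h$.

Taking $h=0$ gives $\xi_i=\zeta_i$. The Jacobian $\partial\xi(T)/\partial\xi(0)$ is block diagonal, and its blocks are powers of the invertible matrices $\hat S_i$. $\square$

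**Remark 1.** With the standard gains and Schur matrices $\hat S_i$, exactness gives $\xi_i-\xi_0\to0$. This is the only property of the observer used in [1, Theorems 1 and 2], so those synchronizing controllers apply unchanged. After time $T$, (6)–(7) is a time-invariant cascade of delays and copies of the $\hat S_i$. An error in a register therefore decays exponentially, although it need not vanish in finite time.

### 4.2 Logarithmic overhead in layered networks

A graph has *$L$ layers and span $s$* if the agents have heights $\lambda_i\in[0,L-1]$ with $1\le\lambda_j-\lambda_i\le s$ on every edge $(j,i)$ between agents. The layer widths and the edges from the exosystem are unrestricted.

**Theorem 1.** *Let Assumption 1 hold on a graph with $L\ge2$ layers and span $s\ge1$, and let $J=\lceil\log_2L\rceil$. There is a faithful local linear protocol, exact from time $4\tau L$, in which every edge has load at most $2J$ and every agent has memory at most $4s\tau J$.*

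**Proof.** Put $c_\ell=2^{\ell+1}-2$. For $\lambda\in[0,L-1]$, form a set $P(\lambda)$ as follows. For each $\ell\in[0,J-1]$, with $o=\lambda\bmod2^{\ell+1}$, include

$$
c_\ell+o,\qquad\text{and also}\quad c_\ell+2(o-2^\ell)\ \text{ if }o\ge2^\ell. \tag{8}
$$

Then $|P(\lambda)|\le2J$ and $\max P(\lambda)<2^{J+1}\le4(L-1)$. The level $\ell=0$ shows that $0\in P(\lambda)$.

We claim that if $g\in P(\lambda)$ and $\lambda\le L-2$, then $P(\lambda+1)$ contains $g+1$ or $g+2$. If $o<2^{\ell+1}-1$, increasing $\lambda$ by one increases the numbers in (8) by one and two, respectively. If $o=2^{\ell+1}-1$, those numbers are $c_{\ell+1}-1$ and $c_{\ell+1}-2$. In this case $2^{\ell+1}$ divides $\lambda+1<2^J$, so $\ell+1\le J-1$. The residue of $\lambda+1$ modulo $2^{\ell+2}$ is $0$ or $2^{\ell+1}$, and either value places $c_{\ell+1}$ in $P(\lambda+1)$. This proves the claim.

Now set

$$
K_i=\mathbb N\cap\bigcup_{g\in P(\lambda_i)}[\delta(g-2s),\,\delta g].
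$$

Every element of $\partial K_i$ has the form $\delta g$ with $g\in P(\lambda_i)$. For an edge $(j,i)$ between agents, applying the claim $\lambda_j-\lambda_i$ times gives $g'\in P(\lambda_j)$ with $g+1\le g'\le g+2s$. Hence

$$
\delta g+\tau_{j,i}-1\in[\delta g,\delta(g+1)]\subset[\delta(g'-2s),\delta g'],
$$

which proves (5). Finally, $|\partial K_i|\le2J$, $|K_i|\le2J(2s\delta+1)\le4s\tau J$, and $\tau+\max K_i\le4\tau L$. Lemma 1 completes the proof. $\square$

### 4.3 Binomial windows on a chain

The next design has better constants, but bounds the memory only in the mean.

**Theorem 2.** *Consider the chain under Assumption 1. Let $b,r\ge1$ be integers and $R=\binom{b+r}{b}$.*

*(i) If $N\le R$, there is a faithful local linear protocol, exact from time $\tau N$, with load at most $b$ on every edge and $M\le\delta r+b$.*

*(ii) If agents may use the gains of upstream agents, then for every $N$ there is a faithful linear protocol, exact from time $2\tau N+1$, with load at most $b$ on every edge and $M\le\delta r+b+(N+1)/R$.*

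**Proof.** We first show that for $b,r\in\mathbb N$ and $1\le n\le\binom{b+r}{b}$, there are sets $Q_0,\dots,Q_{n-1}$ such that

- (a) $0\in Q_x\subset[0,\delta x]$ for all $x$, and $Q_{n-1}=[0,\delta(n-1)]$;
- (b) $|\partial Q_x|\le b$ and $\partial Q_x+\delta\subset Q_{x+1}$ for $x<n-1$;
- (c) $\sum_x(|Q_x|-1)\le n(\delta r+b)$.

We use induction on $n$, starting from $Q_0=\{0\}$. If $n\ge2$, then $b,r\ge1$. By Pascal's identity, $n=n'+n''$ with

$$
1\le n'\le\binom{b+r-1}{b},\qquad 1\le n''\le\binom{b+r-1}{b-1}.
$$

Let $Q'$ and $Q''$ be the families for $(n',b,r-1)$ and $(n'',b-1,r)$. Define

$$
Q_x=\begin{cases}Q'_x,&x<n',\\ Q''_{x-n'}\cup\{\delta x\},&n'\le x<n-1,\\ [0,\delta(n-1)],&x=n-1.\end{cases}
$$

Property (a) is clear. Property (b) is inherited for $x<n'-1$. It holds for $x=n'-1$ because $\partial Q_x=\{\delta x\}$ and $\delta n'\in Q_{n'}$. For larger $x$, it follows from $\partial Q_x\subset\partial Q''_{x-n'}\cup\{\delta x\}$. The sum in (c) is at most

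$$
n'(\delta(r-1)+b)+n''(\delta r+b-1)+(n''-1)+\delta n'\le n(\delta r+b).
$$

For (i), take $n=N$ and $K_i=Q_{N-i}$, and apply Lemma 1.

For (ii), call an agent an *anchor* if its index is a multiple of $R$. Up to time $\tau N$, the edges carry only initial states. Each node $j$ sends $\xi_j(0)$ at time $0$, and each agent immediately forwards what it receives. This takes at most one vector per edge and step. Anchor $p$ stores $\xi_0(0),\dots,\xi_p(0)$, all of which have arrived by time $\tau N$.

Let $T=2\tau N+1$, and let $\zeta$ be as in Lemma 1. After time $\tau N$, anchor $p$ can evaluate $\zeta_p$ at any argument. It keeps $\xi_p=\zeta_p$ at all times. The other agents form segments of fewer than $R$ agents, which run (6)–(7) with the windows above. An anchor $p$ serves the next segment as the exosystem would, by sending $\zeta_p(k+h+\tau)$.

A packet enters (6) only if it was sent at a time at least $T-\delta(N-1)-\tau>\tau N$. The two uses of the edges therefore do not overlap, and the induction of Lemma 1 applies. There are at most $N/R$ anchors, each with memory at most $N+1$. $\square$

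## 5 Lower bound on load and memory

### 5.1 An inequality for subspaces on a grid

We will cut the history of the chain into cells, with packets flowing to the right and memory flowing upward. Every rectangle of cells must receive, through its left and lower sides, the new information needed in its upper right corner. The difficulty is to add these requirements without counting any information twice.

For subspaces $U,V$ of a finite-dimensional space, write $\dim(U\,|\,V)=\dim(U+V)-\dim V$. This equals $\dim U-\dim(U\cap V)$, so it is nonincreasing in $V$.

**Lemma 2.** *Let $\mathcal F_{-1}\subset\mathcal F_0\subset\dots\subset\mathcal F_{2n-2}$ be subspaces whose dimensions increase by $D\ge1$ at each step. Let subspaces $Y_{p,t},Z_{p,t}$, for $p,t\in[0,n-1]$, satisfy*

*(G1) $Y_{p+1,t}$ and $Z_{p,t+1}$, whenever defined, are contained in $Y_{p,t}+Z_{p,t}$;*

*(G2) $\mathcal F_{p+t}\subset\mathcal F_{p+t-1}+Y_{p,t}+Z_{p,t}$.*

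*Let $\bar y$ and $\bar z$ be the averages over $(p,t)$ of $\dim(Y_{p,t}\,|\,\mathcal F_{p+t-1})/D$ and $\dim(Z_{p,t}\,|\,\mathcal F_{p+t-1})/D$. Then, for $0<\theta<1$,*

$$
(\bar y+1)\ln\frac1\theta+(\bar z+1)\ln\frac1{1-\theta}\ge\ln n-2. \tag{9}
$$

**Proof.** Define

$$
I_j(U\,|\,V)=\dim(U\,|\,V+\mathcal F_{j-1})-\dim(U\,|\,V+\mathcal F_j)\ge0.
$$

Three properties follow from the definition.

- (I1) $I_j(U+U'\,|\,V)=I_j(U\,|\,V)+I_j(U'\,|\,V+U)$.
- (I2) If $\mathcal F_j\subset\mathcal F_{j-1}+U$, then $I_j(U\,|\,\{0\})=D$.
- (I3) If $j_1<j_2<\cdots$ and $V_1\subset V_2\subset\cdots$, then $\sum_\nu I_{j_\nu}(U\,|\,V_\nu)\le\dim(U\,|\,\mathcal F_{j_1-1})$.

For (I3), the inclusion $V_\nu+\mathcal F_{j_\nu}\subset V_{\nu+1}+\mathcal F_{j_{\nu+1}-1}$ shows that the dimension subtracted in one term is at least the dimension added in the next.

*Step 1: charges made by a rectangle.* Call $Y_{p,t}$ and $Z_{p,t}$ the wires entering cell $(p,t)$ from the left and from below. Consider a rectangle $[p_0,p_0+a]\times[t_0,t_0+c]$ in the grid, and put $j=p_0+t_0+a+c$. List its entering wires in the order

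$$
Y_{p_0,t_0},\dots,Y_{p_0,t_0+c},\ Z_{p_0,t_0},\dots,Z_{p_0+a,t_0}.
$$

Charge each listed wire $U$ the amount $I_j(U\,|\,V)$, where $V$ is the sum of its predecessors in the list. By (G1), the sum of all listed wires contains both wires entering the upper right cell. By (G2), (I1) and (I2), the charges made by the rectangle add up to $D$.

*Step 2: charges received by a wire.* Fix $U=Z_{p,t}$. A rectangle that charges it has the form $[p-u,p+v]\times[t,t+w]$, with $u,v,w\in\mathbb N$. The sum of the predecessors is

$$
V(u,w)=\sum_{\nu=0}^{w}Y_{p-u,t+\nu}+\sum_{\nu=1}^{u}Z_{p-\nu,t}.
$$

This space is nondecreasing in $w$. It is also nondecreasing in $u$, because (G1) gives

$$
Y_{p-u,t+\nu}\subset Z_{p-u-1,t}+\sum_{\nu'=0}^{\nu}Y_{p-u-1,t+\nu'}.
$$

For $U=Y_{p,t}$, the rectangles are $[p,p+w]\times[t-u,t+v]$, and $V(u,w)=\sum_{\nu=1}^uY_{p,t-\nu}$ is again nondecreasing. In both cases the charge is

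$$
\varphi(u,v,w)=I_{p+t+v+w}\big(U\,|\,V(u,w)\big).
$$

Set $\varphi=0$ when the rectangle leaves the grid, and let $d_U=\dim(U\,|\,\mathcal F_{p+t-1})$.

Fix $0<\rho,\sigma<1$. Run a random walk from the origin of $\mathbb N^3$ that increases $u$, $v$ or $w$ by one, with respective probabilities $\rho(1-\sigma)$, $\rho\sigma$ and $1-\rho$. Mark the points that the walk leaves by a $v$-step or a $w$-step. Along the marked points, $v+w$ increases strictly and $V(u,w)$ is nondecreasing. By (I3), their charges sum to at most $d_U$. Taking expectations gives

$$
(1-\rho+\rho\sigma)\sum_{u,v,w}\frac{(u+v+w)!}{u!\,v!\,w!}\,\rho^{u+v}(1-\rho)^w(1-\sigma)^u\sigma^v\,\varphi(u,v,w)\le d_U .
$$

Multiply by $\rho/(1-\rho+\rho\sigma)$ and integrate over $\sigma$. Since $\int_0^1(1-\sigma)^u\sigma^v\,d\sigma=u!\,v!/(u+v+1)!$, we obtain

$$
\sum_{u,v,w}\frac{\rho}{u+v+1}\binom{u+v+w}{w}\rho^{u+v}(1-\rho)^w\,\varphi(u,v,w)\le d_U\ln\frac1{1-\rho}. \tag{10}
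$$

The weight in (10) depends only on $u+v$ and $w$. It is therefore the same for all wires on one side of a rectangle.

*Step 3: summation over the grid.* Apply (10) with $\rho=\theta$ to the $Z$-wires and with $\rho=1-\theta$ to the $Y$-wires. Put

$$
\omega(a,c)=\binom{a+c}{a}\theta^a(1-\theta)^c,\qquad \chi(a,c)=\max\Big\{\frac{a+1}{\theta},\frac{c+1}{1-\theta}\Big\}.
$$

The charges of a rectangle with parameters $(a,c)$ have weight $\omega\theta/(a+1)$ on its lower side and $\omega(1-\theta)/(c+1)$ on its left side. Both weights are at least $\omega/\chi$. There are $(n-a)(n-c)$ such rectangles. Summing (10) over all wires, using Step 1, and dividing by $n^2D$ gives

$$
\begin{aligned}
\bar y\ln\frac1\theta+\bar z\ln\frac1{1-\theta}
&\ge\sum_{a+c<n}\frac{\omega(a,c)}{\chi(a,c)}\Big(1-\frac{a+c}{n}\Big)\\
&\ge\sum_{\ell=0}^{n-1}\ \sum_{a+c=\ell}\frac{\omega(a,c)}{\chi(a,c)}-1 .
\end{aligned} \tag{11}
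$$

The last step uses $\chi\ge a+c$ and $\sum_{a+c=\ell}\omega(a,c)=1$.

For fixed $\ell$, the inner sum is $\mathbb E[1/\chi]$, where $a$ is binomial with parameters $(\ell,\theta)$. Let $X=a-\theta\ell$, with positive and negative parts $X_\pm$, and let

$$
\kappa=\frac1\theta+\frac1{1-\theta}=\frac1{\theta(1-\theta)}.
$$

Then $\chi\le\ell+\kappa+X_+/\theta+X_-/(1-\theta)$ and $\mathbb EX_\pm=\frac12\mathbb E|X|\le\frac12\sqrt{\ell/\kappa}$. Thus $\mathbb E\chi\le\ell+\kappa+\frac12\sqrt{\kappa\ell}$. By Jensen's inequality and comparison with an integral, the double sum in (11) is at least

$$
\int_0^{n/\kappa}\frac{dx}{1+x+\frac12\sqrt x}
\ge\ln\Big(1+\frac n\kappa\Big)-\int_0^\infty\frac{\sqrt x\,dx}{2(1+x)^2}
\ge\ln\frac n\kappa-\frac\pi4 .
$$

Since $\ln\kappa=\ln\frac1\theta+\ln\frac1{1-\theta}$, inequality (9) follows. $\square$

### 5.2 The load–memory inequality

**Theorem 3.** *Under Assumption 1, every faithful protocol on the chain satisfies*

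$$
\Phi\Big(B+1,\ \frac{M}{\tau-1}+1\Big)\ \ge\ \ln\frac N\tau-5. \tag{12}
$$

**Proof.** Fix $T$ and an initial condition as in Definition 2, and hold $\xi_0(0)$ constant. Every signal $g$ is a differentiable function of $\xi(0)$. Let $\langle g\rangle$ be the row space of its Jacobian at the chosen point. By the chain rule, the row spaces of the outputs of (3) lie in the sum of the row spaces of its inputs.

For $l\in[1,N+1]$, let $\mathcal X_l=\sum_{i=l}^N\langle\xi_i(T)\rangle$. Faithfulness gives $\dim\mathcal X_l=q(N-l+1)$. By exactness, for $0\le\nu<i$ the vector $\xi_i(T+\nu)$ is a linear function of $\xi_{i-\nu}(T),\dots,\xi_i(T)$. The coefficient of $\xi_{i-\nu}(T)$ is a product of coupling matrices $G_{l,l-1}$, so it is invertible. Therefore

$$
\langle\xi_i(T+\nu)\rangle+\mathcal X_{i-\nu+1}=\mathcal X_{i-\nu},\qquad0\le\nu<i. \tag{13}
$$

Consider a block of agents $[i_0,i_0+n-1]$ with $i_0\ge2\delta n$. For $p,t\in[0,n-1]$, put $i=i_0+p$ and $k_{p,t}=T+\tau p+\delta t$, and define

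$$
Y_{p,t}=\sum_{\nu=0}^{\delta-1}\langle\mu_{i-1,i}(k_{p,t}+\nu-\tau)\rangle,\qquad
Z_{p,t}=\langle\xi_i(k_{p,t})\rangle+\langle z_i(k_{p,t})\rangle .
$$

Let $\mathcal F_j=\mathcal X_{i_0-\delta(j+1)}$ for $j\in[-1,2n-2]$. All these indices of $\mathcal X$ are positive, and $D=\delta q$.

The signals defining $Y_{p,t}$ and $Z_{p,t}$ are all the inputs of agent $i$ during the $\delta$ steps starting at $k_{p,t}$. They determine its state at time $k_{p,t+1}$. They also determine the packets it sends at the times $k_{p,t}+\nu=k_{p+1,t}+\nu-\tau$, for $0\le\nu<\delta$. This proves (G1).

The same signals determine $\xi_i(k_{p,t}+\nu)$ for $\nu\in[1,\delta]$. Since

$$
i-(k_{p,t}+\nu-T)=i_0-\delta(p+t)-\nu,
$$

applying (13) to these $\delta$ states in turn proves (G2). The case $\nu=0$ gives $\langle\xi_i(k_{p,t})\rangle\subset\mathcal F_{p+t-1}$. Consequently,

$$
\dim(Y_{p,t}\,|\,\mathcal F_{p+t-1})\le D\,b_{i-1,i},\qquad
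\dim(Z_{p,t}\,|\,\mathcal F_{p+t-1})\le D\,m_i/\delta .
$$

Fix $0<\theta<1$ and put

$$
\gamma_i=(b_{i-1,i}+1)\ln\frac1\theta+\Big(\frac{m_i}{\delta}+1\Big)\ln\frac1{1-\theta}\ge0 .
$$

By Lemma 2, the average of $\gamma_i$ over the block is at least $\ln n-2$.

Now partition the chain from its far end. While the last remaining index $i_1$ is at least $2\tau$, remove the last $n=\lfloor i_1/(2\tau)\rfloor$ agents. This block has $i_0\ge(2\tau-1)n\ge2\delta n$, and $n\ge i/(4\tau)$ for each of its agents $i$. The agents left over have $\ln(i/(4\tau))<0$. Using $N!\ge(N/e)^N$, we conclude that

$$
\frac1N\sum_{i=1}^N\gamma_i\ge\frac1N\sum_{i=1}^N\Big(\ln\frac{i}{4\tau}-2\Big)\ge\ln\frac N\tau-3-\ln4 .
$$

Minimizing the left side over $\theta$ gives (12). $\square$

**Remark 2 (Start-up does not help).** Under Assumption 1, the transition matrix of (2) is invertible, so $T$ may be replaced by any later time. The proof uses the dimensions of packets and memories only from time $T-\tau$ on. Hence (12) also constrains the steady state of a protocol that uses arbitrarily large packets and memories during a finite transient.

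**Remark 3 (Arbitrary references).** Suppose that $\xi_0$ is an arbitrary sequence, and that node $0$ sends differentiable functions of its samples up to $P$ steps ahead. Then any protocol that is exact from time $T_0$ for all references satisfies (12), without a faithfulness assumption. Indeed, take $T>T_0+P+N$. The samples $\xi_0(T-1),\dots,\xi_0(T-N)$ do not affect $\xi(T_0)$. By (2), the Jacobian of $\xi(T)$ with respect to them is block triangular and nonsingular. The proof applies with these samples in place of $\xi(0)$.

### 5.3 Optimal rates

**Corollary 1.** *Consider faithful protocols on the chain under Assumption 1.*

*(i) The least total storage $\Sigma^*=\min(M+\tau B)$ satisfies*

$$
(\tau-1)\big(\log_2(N/\tau)-10\big)\le\Sigma^*\le\tau\big(\log_2N+O(\log\log N)\big),
$$

*and a local linear protocol meets the upper bound.*

*(ii) Fix $\tau$ and $x,y>0$, and let $N$ be sufficiently large. If $\Phi(x,y)<1$, no protocol has both $B\le x\ln N$ and $M\le\delta y\ln N$. If $\Phi(x,y)>1$, a local linear protocol has $B\le x\ln N$ and $M\le(\delta y+x)\ln N$.*

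*(iii) Fix an integer $b\ge1$, and allow shared gains. As $N/\tau\to\infty$, the least $M$ subject to $B\le b$ is*

$$
\Theta\big(\tau\,(N/\tau)^{1/(b+1)}\big),
$$

*with constants depending only on $b$.*

*(iv) If $M=0$, then $B\ge e^{-6}N/\tau-2$.*

**Proof.** For (i), taking $\theta=1/2$ shows that $\Phi(x,y)\le(x+y)\ln2$. Then (12) gives $B+M/\delta\ge\log_2(N/\tau)-10$, which implies the lower bound. For the upper bound, apply Theorem 2(i) with $b=r$ equal to the least positive integer such that $\binom{2r}{r}\ge N$. Then $M+\tau B\le2\tau r$, and $2r\le\log_2N+O(\log\log N)$ by (1).

The first statement of (ii) follows from (12) by the monotonicity, homogeneity and continuity of $\Phi$. For the second, take $b=\lfloor x\ln N\rfloor$ and $r=\lfloor y\ln N\rfloor$. By (1), $\binom{b+r}{b}\ge N$ for large $N$, so Theorem 2(i) applies.

For (iii), (1) and (12) give

$$
\frac M\delta+b+2\ge\frac{b+1}{e}\Big(\frac{N}{e^5\tau}\Big)^{1/(b+1)},
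$$

and $\delta\ge\tau/2$. Conversely, apply Theorem 2(ii) with $r=\lceil(N/\tau)^{1/(b+1)}\rceil$, and use $R\ge r^b/b!$.

For (iv), combine (12) with $\Phi(B+1,1)\le\ln(e(B+2))$. $\square$

By (iv), for fixed $\tau$ the load (4) has the optimal order in $N$ among faithful protocols without memory. The shift-register variant of [1] does not have the optimal order. It stores order $\tau N$ vectors per agent at load one, whereas by (iii) the optimum with shared gains has order $\sqrt{\tau N}$.

## 6 Numerical comparison

The table evaluates (4) and the bounds of Section 4 for a chain with $N=924=\binom{12}{6}$ and $\tau=10$. All entries count $q$-dimensional vectors.

| Design | Local | Largest load | Mean memory | Total storage |
|---|---|---|---|---|
| Full windows [1] | yes | 8308 | 0 | 41545 |
| Theorem 1 | yes | ≤ 20 | ≤ 400 | ≤ 600 |
| Theorem 2(i), $b=r=6$ | yes | ≤ 6 | ≤ 60 | ≤ 120 |
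| Theorem 2(ii), $b=1$, $r=9$ | no | 1 | ≤ 175 | ≤ 185 |

In the second row, the memory bound holds at every agent. In the last two rows, some agents store much more than the mean.

## 7 Concluding remarks

With invertible gains, exact compensation in layered networks of bounded span needs only logarithmic load and memory in the depth. On a chain with fixed delay, no faithful differentiable protocol has smaller order of total storage. Nonlinear coding, time variation and global knowledge of the model can improve the leading constant of the binomial design by at most the factor $\tau/(\tau-1)$.

Two questions remain open. The first is whether the additive term $b$ in Theorem 2, which pays for one observer copy per transmitted vector, is necessary. The second concerns graphs whose edges span many layers. There the memory bound of Theorem 1 grows with $s$, and we do not know whether polylogarithmic load and memory are always achievable.
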